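\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[mathscr]{eucal}
\usepackage[margin=3.0cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\bj}{{\bar\jmath}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Singular Values of Random Contingency Tables]{Rigidity and Extreme Singular Values of Dense Square Random Contingency Tables with Uniform Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a uniformly random $n\times n$ matrix of non-negative integers in which every row and column adds up to $Cn$, where $C=C(n)$ is bounded below by a positive constant. After centering and scaling, the singular values of $X$ are known to follow the quarter-circle law when $C\geq2$ is a fixed integer. We prove this law with the rate $n^{-1+\varepsilon}$, which is optimal up to $\varepsilon$, together with rigidity of all singular values and delocalization of singular vectors. We also show that the second largest singular value of $X$ has Tracy--Widom fluctuations and that the smallest one obeys Edelman's law. The results on singular values hold for uniformly random doubly stochastic matrices as well.
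\end{abstract}

\maketitle

\section{Introduction.}
A contingency table is an array of non-negative integers with prescribed row and column totals, called its margins. Choosing one such array uniformly gives a \textit{random contingency table}. The maximum entropy principle, in the form developed by Barvinok \cite{Bar}, predicts that it resembles a matrix of independent geometric variables. For square tables with equal margins, Wu \cite{Wu} confirmed this prediction for the empirical distribution of the singular values. A weak limit of that kind is insensitive to any $o(n)$ singular values, so it does not give the norm of the centered table or show that the table is invertible. Here we locate every singular value and find the limit laws at both ends of the spectrum.

\subsection{Notation.}
\begin{enumerate}
\item A number $c_0>0$ is fixed throughout. Constants may depend on $c_0$, but never on $n$ or on the parameter $C\geq c_0$.
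\item An event has \textit{overwhelming probability} if, for each $D>0$, it fails with probability at most $n^{-D}$ for all large $n$. We write $Y\prec Y'$ or $Y=O_\prec(Y')$ if, for each $\varepsilon>0$, the event $|Y|\leq n^\varepsilon Y'$ has overwhelming probability. Such bounds are uniform in $C$ and in all indices and parameters not declared fixed.
\item $J$ is the $n\times n$ matrix of ones, $P=I-J/n$, and $N=n-1$. We write $\av$ for the average over indices in $\{1,\ldots,n\}$.
\item $\mathcal V$ is the space of real $n\times n$ matrices with zero row and column sums. Each $M\in\mathcal V$ acts on $\mathbf 1^\perp\cong\mathbb R^N$. The singular values of this action are $s_1(M)\leq\cdots\leq s_N(M)$, and $s(M)$ is the vector they form.
\end{enumerate}

\subsection{Setting and Main Results.}
Let $C=C(n)\geq c_0$ be such that $Cn$ is an integer. Write $\mathscr M(Cn,n)$ for the set of $n\times n$ tables with all margins equal to $Cn$, and let $X$ be a uniform element of it. Put
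\[
\sigma=\sqrt{C(1+C)},\qquad A=\frac{X-CJ}{\sigma},\qquad H=\frac{A}{\sqrt n}\in\mathcal V.
\]
The largest singular value of $X$ is $Cn$, and the others are the numbers $\sigma\sqrt n\,s_k(H)$. Define the quarter-circle distribution function and its quantiles $\gamma_k\in[0,2]$ by
\[
F(x)=\frac1\pi\int_0^x\sqrt{(4-y^2)_+}\,dy,\qquad F(\gamma_k)=\frac kN.
\]
For a fixed integer $C\geq2$, \cite[Theorem 1.6]{Wu} states that the empirical distribution of the $s_k(H)$ converges to $F$ weakly in probability. Our first result is a local form of that theorem.

\begin{Th}[Rigidity]\label{Rigidity}
Let $X$ be uniform on $\mathscr M(Cn,n)$ with $C\geq c_0$. Then
\begin{align}
\sup_{x\geq0}\left|\frac1N\#\{k:s_k(H)\leq x\}-F(x)\right|&\prec\frac1n,\label{count}\\
|s_k(H)-\gamma_k|&\prec n^{-2/3}(n-k)^{-1/3}\qquad(1\leq k\leq N).\label{rigid}
\end{align}
Moreover $\sup_v\|v\|_\infty\prec n^{-1/2}$, where $v$ runs over the unit left and right singular vectors of $H$ in $\mathbf 1^\perp$.
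\end{Th}

The left side of \eqref{count} is always at least $1/(2N)$, so the exponent there is optimal. The next two theorems show that the scale in \eqref{rigid} is attained at $k=N$ and at $k=1$. Let $W=PW_0P$, where $W_0$ has independent centered Gaussian entries of variance $1/n$ and is independent of $X$. In an orthonormal basis of $\mathbf 1^\perp$, $W$ is an $N\times N$ matrix of independent Gaussians.

\begin{Th}[Largest Singular Values]\label{Soft}
Let $X$ be uniform on $\mathscr M(Cn,n)$ with $C=C(n)\geq c_0$. As $n\to\infty$,
\[
(2n)^{2/3}\big(s_N(H)-2\big)\Longrightarrow \mathrm{TW}_1,
\]
the Tracy--Widom law of the Gaussian orthogonal ensemble. For fixed $k$, the vector $\big((2n)^{2/3}(s_{n-a}(H)-2)\big)_{1\leq a\leq k}$ has the same limit law as the corresponding vector for $W$.
\end{Th}

\begin{Th}[Smallest Singular Values]\label{Hard}
Let $X$ be uniform on $\mathscr M(Cn,n)$ with $C=C(n)\geq c_0$. For every $x\geq0$,
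\[
\lim_{n\to\infty}\PP\big(n\,s_1(H)\leq x\big)=1-e^{-x-x^2/2}.
\]
In particular, $X$ is invertible with probability tending to $1$. For fixed $k$, the vector $(n\,s_a(H))_{1\leq a\leq k}$ has the same limit law as the corresponding vector for $W$.
\end{Th}

No upper bound on $C$ is needed, so we can pass to the continuous model.

\begin{Cor}[Doubly Stochastic Matrices]\label{Birkhoff}
Let $B$ be uniform on the polytope of $n\times n$ doubly stochastic matrices. Then \eqref{count}, \eqref{rigid} and the limit laws of Theorems \ref{Soft} and \ref{Hard} hold with $H$ replaced by $\sqrt n(B-J/n)$.
\end{Cor}

\subsection{Earlier work and open problems.}
Chatterjee, Diaconis and Sly \cite{CDS} proved the quarter-circle law for $B$, and Wu \cite{Wu} proved it for $X$. Lyu and Mukherjee \cite{LM} found the limiting singular value distribution for a broad class of non-uniform margins. All three papers transfer large deviation bounds from a model with independent entries, at a cost that is at least exponential in $n$. Events of constant probability, such as those in Theorems \ref{Soft} and \ref{Hard}, are out of reach of such a transfer. Nguyen \cite{Ng} proved the circular law for $B$. For two related models, Duan, Lyu and Powell \cite{DLP} proved bulk rigidity for Sinkhorn-rescaled random matrices, and Jain, Sah and Sawhney \cite{JSS} bounded the least singular value of dense regular digraphs from below. For independent entries, the universality of Edelman's law is due to Tao and Vu \cite{TV}.

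Our method is closest to the work on random regular graphs in \cite{BKY,BHKY}, and especially to He's proof of edge universality for dense regular graphs \cite{He}. Identity \eqref{stein} below is a counterpart for tables of \cite[Lemma 2.2]{He}, and the idea of applying such an identity twice also appears there. We use it to obtain a cumulant expansion (Proposition \ref{IBP}), which we combine with recursive moment estimates in the manner of \cite{HKR,LS}. The passage from a local law to rigidity follows \cite{EYY,BK}.

For the limit laws we use the familiar plan of adding a small Gaussian matrix and then removing it by comparison. The effect of the Gaussian part is usually found through a detailed analysis of Dyson Brownian motion; see \cite{LY,Bou} for the soft edge and \cite{CL,Wang} for the hard edge. Proposition \ref{Relax} treats both edges by one short argument, based on the stochastic monotonicity of noncentral Wishart spectra \cite{Mono}.

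We do not treat rectangular tables, non-uniform margins, the regime $C\to0$, or the local statistics in the bulk. Each is a natural next question.

\section{Resampling Two Rows.}
We first need rough bounds that are uniform in $C$. They come from conditioning on all rows but two, a device used for regular digraphs by Cook \cite{Cook}.

Fix $i\neq k$ and condition on the other rows. This fixes $b_j=X_{ij}+X_{kj}$, and $\sum_jb_j=2Cn$. Let $U_j$ be independent and uniform on $\{0,\ldots,b_j\}$. Then row $i$ has the law of $(U_j)_j$ given $\sum_jU_j=Cn$. Let $j_*$ be the first index at which $b_j$ is maximal.

\begin{Lemma}\label{TwoRows}
Under this conditioning the following hold.
\begin{enumerate}
\item $\E\varphi(X_{ij})\leq\E\varphi(U_j)$ for every convex function $\varphi$.
\item The law of $(X_{ij})_{j\neq j_*}$ has density at most $n$ with respect to that of $(U_j)_{j\neq j_*}$.
\end{enumerate}
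\end{Lemma}
\begin{proof}
A sum of independent uniform variables on integer intervals is symmetric and unimodal; see the proof of \cite[Lemma 3.1]{Wu}. Hence $\PP(X_{ij}=x)$, which is proportional to $\PP(\sum_{l\neq j}U_l=Cn-x)$ on $\{0,\ldots,b_j\}$, is a non-increasing function of $|x-b_j/2|$. On the other hand, $\varphi(x)+\varphi(b_j-x)$ is a non-decreasing function of $|x-b_j/2|$. Chebyshev's sum inequality gives (1).

By unimodality, $\PP(\sum_jU_j=Cn)\geq1/(2Cn+1)$. Every atom of $U_{j_*}$ has mass at most $1/(2C+1)$. The density in (2) is therefore at most $(2Cn+1)/(2C+1)\leq n$.
\end{proof}

\begin{Prop}\label{Apriori}
With $T=HH^{\mathsf T}H$, we have $A_{ij}\prec1$, $\|H\|\prec1$ and $T_{ij}\prec n^{-1/2}$.
\end{Prop}
\begin{proof}
Fix an integer $p\geq2$. Let $x_i=X_{i1}/C$ and $S_q=\av_ix_i^q$, so that $S_0=S_1=1$. Since $\E U_j^p\leq(b_j+1)^p/(p+1)$, Lemma \ref{TwoRows}(1) gives
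\[
(p+1)\E x_1^p\leq\E(x_1+x_2+1/c_0)^p.
\]
Apart from $x_1^p+x_2^p$, the expansion on the right involves only monomials $x_1^qx_2^r$ with $q,r<p$ and $q+r\leq p$. By H\"older's inequality, $S_p\geq1$ and $S_q\leq S_p^{(q-1)/(p-1)}$ for $1\leq q\leq p$. Exchangeability then bounds each such monomial by
\[
\E x_1^qx_2^r\leq2\E S_qS_r\leq2(\E S_p)^{(p-2)/(p-1)}.
\]
Thus $(p-1)\E S_p=O_p\big((\E S_p)^{(p-2)/(p-1)}\big)$, and $\E x_1^p=\E S_p=O_p(1)$. As $|A_{11}|\leq|x_1-1|$, we get $A_{ij}\prec1$.

Write $A_i$ for the $i$th row of $A$. Since $\sum_iA_i=0$,
\[
A^{\mathsf T}A=\frac1n\sum_{i<k}(A_i-A_k)^{\mathsf T}(A_i-A_k).
\]
Split the pairs $\{i,k\}$ into $n$ matchings according to $i+k$ modulo $n$. It suffices to show $\|\Delta\|\prec\sqrt n$, where $\Delta$ has the rows $A_i-A_k$ from one matching. Condition on the unmatched rows and on the sum of each matched pair. The pairs become independent, each with the law described above. Let $b\prec1$ be the largest of the numbers $b_j/\sigma$ over all pairs.

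Replacing entry $j_*$ of every row by zero changes $\|\Delta\|$ by at most $b\sqrt n$. By Lemma \ref{TwoRows}(2), the resulting matrix has density at most $n^n$ with respect to a matrix $\Delta'$ with independent centered entries bounded by $b$. Hoeffding's inequality on two $\frac14$-nets gives
\[
\PP\big(\|\Delta'\|>4b\sqrt{n\log n}\big)\leq2\cdot81^nn^{-2n}.
\]
This absorbs the factor $n^n$, so $\|H\|\prec1$.

Finally, for $i\neq k$ let $y=\sum_{r\neq i,k}A_{rj}A_r$. This vector is determined by the rows other than $i$ and $k$, and the first two bounds give $\|y\|_2\prec n$. Lemma \ref{TwoRows}(2) and Hoeffding's inequality, with coordinate $j_*$ bounded separately, give $\langle A_i-A_k,y\rangle\prec n$. Therefore
\[
(AA^{\mathsf T}A)_{ij}-(AA^{\mathsf T}A)_{kj}=\langle A_i-A_k,y\rangle+O_\prec(n)\prec n.
\]
The columns of $AA^{\mathsf T}A$ sum to zero, so averaging over $k$ yields $T_{ij}\prec n^{-1/2}$.
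\end{proof}

\section{Integration by Parts.}
Let $\mathbf v_i=P\mathbf e_i$, and let $\partial_{ij}$ be the derivative on $\mathcal V$ in the direction $\mathbf v_i\mathbf v_j^{\mathsf T}$. For indices $i,j,k,l$ put
\[
\xi=(\mathbf e_i-\mathbf e_k)(\mathbf e_j-\mathbf e_l)^{\mathsf T},\qquad\tau=\frac1{\sigma\sqrt n},\qquad\nabla_\xi f(M)=\frac{f(M+\tau\xi)-f(M)}\tau.
\]
The \textit{switching} $X\mapsto X+\xi$ preserves the margins and sends $H$ to $H+\tau\xi$. The derivative in the direction $\xi$ is $\partial_\xi=\partial_{ij}+\partial_{kl}-\partial_{il}-\partial_{kj}$. Since $\sum_k\mathbf v_k=0$, we have $\av_{kl}\partial_\xi=\partial_{ij}$.

Let $\alpha=\sigma/C$, $\beta=\sigma/(1+C)$ and $\kappa=\alpha+\beta$. These numbers are $O(1)$, and they satisfy $\alpha\beta=1$ and $\alpha-\beta=1/\sigma$. We attach to the switching the weight
\begin{align*}
w&=\sigma^{-4}(X_{ij}+1)(X_{kl}+1)X_{il}X_{kj}\\
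&=(1+\beta A_{ij})(1+\beta A_{kl})(1+\alpha A_{il})(1+\alpha A_{kj}).
\end{align*}
Let $w^-$ be the same expression with $j$ and $l$ exchanged, and let $\rho=\sigma(w^--w)$. Then $\rho$ changes sign under $i\leftrightarrow k$ and under $j\leftrightarrow l$.

\begin{Lemma}\label{Switch}
For every function $f$ on $\mathcal V$ and all indices,
\begin{equation}\label{switch}
\E[\rho f(H)]=n^{-1/2}\,\E[w\nabla_\xi f(H)],\qquad\av_{kl}\rho=A_{ij}-n^{-1/2}T_{ij}.
\end{equation}
Consequently,
\begin{equation}\label{stein}
\E\big[(A_{ij}-n^{-1/2}T_{ij})f(H)\big]=n^{-1/2}\av_{kl}\E[w\nabla_\xi f(H)].
\end{equation}
\end{Lemma}
\begin{proof}
If $i=k$ or $j=l$, then $\rho=0$ and $\xi=0$. Otherwise, the switching is a bijection from the tables with $w>0$ to those with $w^->0$, and $w^-(X+\xi)=w(X)$. Hence $\E[w^-f(H)]=\E[wf(H+\tau\xi)]$, which gives the first identity. Expanding the products gives
\begin{align*}
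\rho={}&A_{ij}+A_{kl}-A_{il}-A_{kj}+\kappa(A_{ij}A_{kl}-A_{il}A_{kj})\\
&+A_{ij}A_{kl}(A_{il}+A_{kj})-A_{il}A_{kj}(A_{ij}+A_{kl}).
\end{align*}
As $A\in\mathcal V$, only $A_{ij}$ and $-A_{il}A_{kl}A_{kj}$ survive the average over $k,l$.
\end{proof}

For $0\leq t\leq1$ let
\[
H_t=\sqrt{1-t}\,H+\sqrt t\,W.
\]
Let $\mathcal N(M)$ be the set of all $M+u\xi$, where $0\leq u\leq\tau$ and the four indices are arbitrary. A \textit{test function} is a bounded smooth $f:\mathcal V\to\mathbb C$ with bounded derivatives. We denote by $|f|_r(M)$ the supremum on $\mathcal N(M)$ of all $|\partial_{i_1j_1}\cdots\partial_{i_qj_q}f|$ with $0\leq q\leq r$, and we set
\[
\omega=\Big(1+\max_{i,j}|A_{ij}|+\sqrt n\max_{i,j}|T_{ij}|\Big)^{10},\qquad\|f\|_r=\E\big[\omega\,|f|_r(H_t)\big].
\]
Proposition \ref{Apriori} gives $\omega\prec1$. Also $\omega\leq n^{O(1)}$ always, because $|A_{ij}|\leq n$. Functions inside an expectation are evaluated at $H_t$. For a set $S$ of positions, write $A_S=\prod_{(i,j)\in S}A_{ij}$.

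\begin{Lemma}\label{Monomial}
Let $t=0$ and let $f$ be a test function.
\begin{enumerate}
\item If $1\leq|S|\leq7$, then $\E[A_Sf]=O(n^{-1/2}\|f\|_1)$.
\item If $2\leq|S|\leq4$, then $\E[A_Sf]=O(n^{-1}\|f\|_2)$.
\item $\E[A_{ij}f]=n^{-1/2}\E[\partial_{ij}f]+O(n^{-1}\|f\|_2)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Choose $(i,j)\in S$, put $S'=S\setminus\{(i,j)\}$, and apply \eqref{stein} to $A_{S'}f$. Call $(k,l)$ \textit{good} if neither row $k$ nor column $l$ meets $S$. All but $O(n)$ pairs are good. For a good pair, $\xi$ vanishes on $S'$, so $\nabla_\xi(A_{S'}f)=A_{S'}\nabla_\xi f$. For any other pair, the product rule and $A=\sqrt nH$ give $n^{-1/2}w\nabla_\xi(A_{S'}f)=O(\omega|f|_1)$. The term containing $T_{ij}$ is $O(n^{-1}\|f\|_0)$. Therefore
\begin{equation}\label{good}
\E[A_Sf]=n^{-5/2}\sum_{(k,l)\text{ good}}\E[A_{S'}w\nabla_\xi f]+O(n^{-1}\|f\|_1),
\end{equation}
which implies (1).

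Now let $|S|\leq4$. Replacing $\nabla_\xi f$ by $\partial_\xi f$ in \eqref{good} costs $O(n^{-1}\|f\|_2)$, since $\tau=O(n^{-1/2})$. For a good pair, $A_{S'}w$ is a linear combination of $16$ monomials $A_{S''}$ with $|S''|\leq7$ and bounded coefficients. Its constant term is $1$ if $S'$ is empty and $0$ otherwise. Apply (1), with the test function $\partial_\xi f$, to each non-constant monomial. This proves (2), and together with $\av_{kl}\partial_\xi=\partial_{ij}$ it proves (3).
\end{proof}

\begin{Prop}[Cumulant Expansion]\label{IBP}
Let $0\leq t\leq1$. For every test function $f$,
\begin{equation}\label{ibp1}
\E[(H_t)_{ij}f]=\frac1n\E[\partial_{ij}f]+O\big(n^{-3/2}\|f\|_2\big).
\end{equation}
If $V=(V_{ij})$ is a matrix of test functions with zero row and column sums, then
\begin{equation}\label{ibp2}
\begin{split}
\sum_{i,j}\E[(H_t)_{ij}V_{ij}]={}&\frac1n\sum_{i,j}\E[\partial_{ij}V_{ij}]+\frac{\kappa(1-t)^{3/2}}{2n^{3/2}}\sum_{i,j}\E[\partial_{ij}^2V_{ij}]\\
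&+O\Big(\max_{i,j}\|V_{ij}\|_3+n^{-3/2}\sum_{i,j}\E[\omega|V_{ij}|]\Big).
\end{split}
\end{equation}
\end{Prop}
\begin{proof}
Suppose first that $t=0$. Then \eqref{ibp1} is Lemma \ref{Monomial}(3). For \eqref{ibp2}, write $\mathcal E=\max\|V_{ij}\|_3$ and $V_\xi=V_{ij}+V_{kl}-V_{il}-V_{kj}$. Apply \eqref{switch} to $V_\xi$ and average over all four indices. By antisymmetry $\av\rho V_\xi=4\av\rho V_{ij}$, so
\begin{equation}\label{vector}
\sum_{i,j}\E\big[(H_{ij}-n^{-1}T_{ij})V_{ij}\big]=\frac n4\av\E[w\nabla_\xi V_\xi].
\end{equation}
The part containing $T$ gives the last error term in \eqref{ibp2}. On the right, expand $\nabla_\xi V_\xi$ as $\partial_\xi V_\xi+\frac\tau2\partial_\xi^2V_\xi$ plus a Taylor remainder, and expand $w$ into monomials. Lemma \ref{Monomial} shows that, for $\xi\neq0$,
\begin{align*}
\E[w\nabla_\xi V_\xi]={}&\E[\partial_\xi V_\xi]+\frac\tau2\E[\partial_\xi^2V_\xi]\\
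&+n^{-1/2}\E\big[(\beta\partial_{ij}+\beta\partial_{kl}+\alpha\partial_{il}+\alpha\partial_{kj})\partial_\xi V_\xi\big]+O(\mathcal E/n).
\end{align*}
For $\xi=0$ this is trivial. The term $\partial_\xi^2V_\xi$ is odd under $j\leftrightarrow l$ and averages to zero. For the others, note that $V_{ij}=\mathbf v_i^{\mathsf T}V\mathbf v_j$ and
\[
\av_{ik}(\mathbf v_i-\mathbf v_k)^{\otimes2}=2\av_i\mathbf v_i^{\otimes2},\qquad\av_{ik}\mathbf v_i\otimes(\mathbf v_i-\mathbf v_k)^{\otimes2}=\av_i\mathbf v_i^{\otimes3}.
\]
Using these identities for both rows and columns, we find
\[
\av\partial_\xi V_\xi=4\av\partial_{ij}V_{ij},\qquad\av\partial_{ij}\partial_\xi V_\xi=\av\partial_{ij}^2V_{ij}.
\]
By symmetry, the last average is the same with $\partial_{kl}$, $\partial_{il}$ or $\partial_{kj}$ as the outer derivative. Substitution into \eqref{vector} proves \eqref{ibp2} for $t=0$.

For general $t$, condition on $W$ and apply the case $t=0$ to $M\mapsto f(\sqrt{1-t}M+\sqrt tW)$, and likewise to $V$. Multiply by $\sqrt{1-t}$ and add the Gaussian identity $\sqrt t\,\E[W_{ij}f]=\frac tn\E[\partial_{ij}f]$.
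\end{proof}

\begin{Rem}
The number $\kappa=(1+2C)/\sigma$ is the skewness of the geometric law with mean $C$. So \eqref{ibp2} agrees to third order with the expansion for independent geometric entries.
\end{Rem}

\section{Rigidity of Singular Values.}
We prove Theorem \ref{Rigidity} for every $H_t$, uniformly in $0\leq t\leq1$. For $M\in\mathcal V$ and $z=E+\ii\eta$ with $\eta>0$, let
\[
\mathcal H=\begin{pmatrix}0&M\\M^{\mathsf T}&0\end{pmatrix},\quad\Pi=\begin{pmatrix}P&0\\0&P\end{pmatrix},\quad G=\Pi(\mathcal H-z)^{-1},\quad g=\frac{\Tr G}{2N}.
\]
Unless another matrix is named, $M=H_t$. On the range of $\Pi$, the eigenvalues of $\mathcal H$ are $\pm s_k(M)$. The matrix $G$ is symmetric and $\mathcal HG=\Pi+zG$. With $\bj=n+j$ and $1\leq x,y\leq2n$, we have
\begin{gather*}
\sum_iG_{ii}=\sum_jG_{\bj\bj}=Ng,\qquad\partial_{ij}G_{xy}=-G_{xi}G_{\bj y}-G_{x\bj}G_{iy},\\
\sum_y|G_{xy}|^2=\frac{\im G_{xx}}\eta\qquad\text{(Ward's identity).}
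\end{gather*}
Since $\|H\|+\|W\|\prec1$, a diagonal argument gives a deterministic $L=n^{o(1)}$ with $L\geq5$ such that $\|H\|+\|W\|+2\tau\leq L-1$ with overwhelming probability.

We use the following consequence of the H\"older and Markov inequalities twice. Let $\phi>0$ be deterministic. If, for each fixed integer $p\geq2$ and each $\varepsilon>0$,
\begin{equation}\label{moment}
\E|R|^{2p}\leq n^\varepsilon\phi\,\E(|R|+\phi)^{2p-1}
\end{equation}
for large $n$, then $R\prec\phi$. In what follows, all integrands are bounded by powers of $n$, and all control parameters are bounded below by powers of $n$. Hence bounds stated with $\prec$ pass to expectations at the cost of a factor $n^\varepsilon$.

\begin{Prop}\label{Bounded}
For each $\varepsilon>0$, with overwhelming probability,
\[
\max_{x,y}|G_{xy}(z)|\leq n^\varepsilon\Big(1+\frac1{n\eta}\Big)
\]
for all $z$ in the upper half-plane and all $M\in\mathcal N(H_t)$.
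\end{Prop}
\begin{proof}
Let $\Gamma=1\vee\max_{x,y}|G_{xy}|$. Ward's identity gives $|\partial_\eta G_{xy}|\leq\Gamma/\eta$, so $\eta\Gamma$ is non-decreasing in $\eta$, as observed in \cite{BKY}. If $\Gamma'$ is the same quantity for a matrix in $\mathcal N(M)$, the resolvent identity gives $\Gamma'\leq\Gamma+8\tau\Gamma\Gamma'$. Thus
\begin{equation}\label{perturb}
\Gamma'\leq2\Gamma\qquad\text{whenever }16\tau\Gamma\leq1.
\end{equation}
Fix $0<\delta<1/22$. We claim that, for $|E|\leq L$ and $n^{-1+22\delta}\leq\eta\leq1$, the bound $\Gamma\prec n^\delta$ implies $\Gamma\prec1$.

Let $h=z+Ng/n$. For a row index $i$ and any index $y$, put
\[
R=\Pi_{iy}+hG_{iy}=\sum_jM_{ij}G_{\bj y}+\frac NngG_{iy},\qquad Q=R^{p-1}\overline R^{\,p}.
\]
Apply \eqref{ibp1} to $G_{\bj y}Q$ and sum over $j$. The terms $-G_{\bj\bj}G_{iy}$ in $\partial_{ij}G_{\bj y}$ cancel $\frac NngG_{iy}$, leaving
\begin{equation}\label{entry}
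\E|R|^{2p}=\av_j\E\big[G_{\bj y}(\partial_{ij}Q-G_{i\bj}Q)\big]+O\Big(n^{-1/2}\max_j\|G_{\bj y}Q\|_2\Big).
\end{equation}
Let $\phi=n^{-\delta}$ and $\mathcal R=|R(H_t)|+\phi$. By \eqref{perturb}, the entries of $G$ are $O_\prec(n^\delta)$ on all of $\mathcal N(H_t)$. On that set, the first and second derivatives of $R$ are therefore $O_\prec(n^{3\delta})$ and $O_\prec(n^{4\delta})$. It follows that $R\prec\mathcal R$ there, and that derivatives of $Q$ of order $r\leq2$ are $O_\prec(n^{4r\delta}\mathcal R^{2p-1})$. Ward's identity gives $\av_j|G_{\bj y}|\prec n^{-10\delta}$. So the right side of \eqref{entry} is at most
\[
n^\varepsilon\big(n^{-6\delta}+n^{-1/2+9\delta}\big)\E\mathcal R^{2p-1}.
\]
This verifies \eqref{moment}, and $R\prec n^{-\delta}$.

The law of $H_t$ is invariant under transposition, so all entries of $\Pi+hG$ are $O_\prec(n^{-\delta})$. Taking the trace gives $|1+hg|\leq1/2$ with overwhelming probability. If also $|h|\leq1$, then $|g|\leq2(|z|+1)$, and so $|h|\geq1/(4|z|+4)$. In either case $1/|h|\prec1$, which proves the claim.

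At $\eta=1$ we have $\Gamma=1$. Decreasing $\eta$ by a factor of at most $n^\delta$ increases $\Gamma$ by at most that factor. A bounded number of applications of the claim therefore gives $\Gamma\prec1$ for $\eta\geq n^{-1+22\delta}$, and monotonicity gives $\Gamma\prec n^{22\delta}$ for $\eta\geq1/n$. Since $\delta$ is arbitrary, $\Gamma\prec1$ on
\[
\mathbf D=\{E+\ii\eta:|E|\leq L,\ 1/n\leq\eta\leq1\}.
\]
The entries of $G$ are $n^2$-Lipschitz on $\mathbf D$, so a union bound over a grid makes this estimate simultaneous in $z$. It extends to $\mathcal N(H_t)$ by \eqref{perturb}, and monotonicity then gives the assertion for $\eta<1/n$. Finally, $\|G\|\leq1$ if $\eta>1$, or if $|E|>L$ and $\|M\|\leq L-1$.
\end{proof}

Let $\mathbf u$ be a unit eigenvector of $\mathcal H$ in the range of $\Pi$, with eigenvalue $\lambda$. Then $|\mathbf u(x)|^2\leq n^{-1}\im G_{xx}(\lambda+\ii/n)$. Proposition \ref{Bounded} and the spectral theorem now give
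\begin{equation}\label{deloc}
\|\mathbf u\|_\infty\prec n^{-1/2},\qquad(G^2)_{xy}\prec\frac{\im g}\eta,
\end{equation}
simultaneously for all such $\mathbf u$ and all $M\in\mathcal N(H_t)$.

\begin{Lemma}\label{SCE}
Let $z\in\mathbf D$, and let $a,b$ be deterministic with
\[
\max\Big(\sqrt\eta,\frac1{n\eta}\Big)\leq a\leq b\leq4L.
\]
If $\im g\prec a$ and $z+2g\prec b$, then $1+zg+g^2\prec\sqrt{ab}/(n\eta)$.
\end{Lemma}
\begin{proof}
This time put $R=1+zg+g^2$, and again $Q=R^{p-1}\overline R^{\,p}$. Let
\[
\psi=\frac a{n\eta},\qquad\phi=\frac{\sqrt{ab}}{n\eta},\qquad\mathcal R=|R(H_t)|+\phi,
\]
so that $1/n\leq\psi\leq\phi\leq4L$. Moving within $\mathcal N(H_t)$ changes $\mathcal H$ by a matrix of rank at most two, and so changes $g$ by $O(1/(n\eta))$. The hypotheses therefore hold on all of $\mathcal N(H_t)$.

We have $\partial_{ij}g=-(G^2)_{i\bj}/N$. Each term in a higher derivative of $g$ is an entry of $G^2/N$ times entries of $G$. By \eqref{deloc} and Proposition \ref{Bounded}, the derivatives of $g$ and of $R$ of orders one to three are $O_\prec(\psi)$ on $\mathcal N(H_t)$. Hence
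\begin{equation}\label{Qbound}
|Q|_3(H_t)\prec\mathcal R^{2p-1}.
\end{equation}
We also need the more precise formula
\[
\partial_{ij}Q=c_1(G^2)_{i\bj}+c_2\overline{(G^2)_{i\bj}},\qquad c_1,c_2\prec n^{-1}b\,\mathcal R^{2p-2},
\]
in which $c_1,c_2$ do not depend on $i,j$. Ward's identity and $\|G\|\leq1/\eta$ give
\begin{equation}\label{wardav}
\av_{ij}|G_{i\bj}|^2\prec\psi,\qquad\av_{ij}|(G^2)_{i\bj}|^2\prec\psi/\eta^2.
\end{equation}
It follows that
\begin{align}
\av_{ij}G_{i\bj}\,\partial_{ij}Q&\prec\frac{b\psi}{n\eta}\mathcal R^{2p-2}=\phi^2\mathcal R^{2p-2},\label{fine1}\\
n^{-1/2}\av_{ij}G_{ii}G_{\bj\bj}\,\partial_{ij}Q&\prec\frac{n^{-1/2}b}{(n\eta)^2}\mathcal R^{2p-2}\leq\phi^2\mathcal R^{2p-2}.\label{fine2}
\end{align}
Here \eqref{fine1} is the Cauchy--Schwarz inequality. For \eqref{fine2} we used $\|G^2\|\leq\eta^{-2}$, the fact that $(G_{ii})_i$ and $(G_{\bj\bj})_j$ have Euclidean norm $O_\prec(\sqrt n)$, and $a\geq n^{-1/2}$.

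Apply \eqref{ibp2} to $V_{ij}=G_{i\bj}Q/N$, whose rows and columns sum to zero. The left side is $\E[(1+zg)Q]$. To evaluate the right side, use
\[
\partial_{ij}G_{i\bj}=-G_{ii}G_{\bj\bj}-G_{i\bj}^2,\qquad\partial_{ij}^2G_{i\bj}=6G_{ii}G_{\bj\bj}G_{i\bj}+2G_{i\bj}^3.
\]
By \eqref{wardav} and \eqref{fine1},
\[
\frac1n\sum_{i,j}\partial_{ij}V_{ij}=-g^2Q+O_\prec(\phi\mathcal R^{2p-1}).
\]
In $n^{-3/2}\sum\partial_{ij}^2V_{ij}$, the only term without a factor $G_{i\bj}$ is a bounded multiple of the left side of \eqref{fine2}. By \eqref{Qbound} and \eqref{wardav}, the other terms are $O_\prec(n^{-1/2}\psi^{1/2}\mathcal R^{2p-1})$, and $n^{-1/2}\psi^{1/2}\leq\phi$. The same bound holds for $n^{-3/2}\sum\omega|V_{ij}|$. Lastly, $|V_{ij}|_3\prec n^{-1}\mathcal R^{2p-1}$. Since $(1+zg+g^2)Q=|R|^{2p}$, we have verified \eqref{moment}.
\end{proof}

Let $m(z)$ be the Stieltjes transform of the semicircle law on $[-2,2]$. It is the root of $1+zm+m^2=0$ with $\im m>0$, and $|m|\leq1$.

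\begin{Prop}[Local Law]\label{Local}
Simultaneously for $|E|\leq L$ and $0<\eta\leq1$,
\begin{equation}\label{local}
|g(z)-m(z)|\prec\frac1{n\eta}.
\end{equation}
Moreover, $(s_N(H_t)-2)_+\prec n^{-2/3}$.
\end{Prop}
\begin{proof}
For $\eta<1/n$, \eqref{local} follows from Proposition \ref{Bounded}. So let $z\in\mathbf D$. The other root $\widetilde m=-z-m$ has $\im\widetilde m\leq-\eta$. Put
\[
\mu=|m-\widetilde m|=|z^2-4|^{1/2},\qquad d=\min(|g-m|,|g-\widetilde m|).
\]
Then $\mu\geq\sqrt\eta$, and
\[
\im g\leq\mu+d,\qquad|z+2g|\leq\mu+2d,\qquad|1+zg+g^2|\geq d\max(d,\mu/2).
\]
Suppose $d\prec\zeta$ for a deterministic $\zeta\in[1/(n\eta),1]$. Lemma \ref{SCE} with $a=b=\mu+\zeta$ gives $d\max(d,\mu/2)\prec(\mu+\zeta)/(n\eta)$. Considering the cases $\mu\geq\zeta$ and $\mu<\zeta$, we deduce $d\prec\sqrt{\zeta/(n\eta)}$. Starting from $\zeta=1$ and iterating, we obtain $d\prec1/(n\eta)$.

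By a grid argument, for fixed small $\varepsilon>0$, with overwhelming probability $d\leq n^\varepsilon/(n\eta)$ on all of $\mathbf D$. Work on this event and fix $E$. Since $\mu$ increases with $\eta$, the values of $\eta$ with $\mu>2n^\varepsilon/(n\eta)$ form an interval containing $1$. On this interval $g$ is within $n^\varepsilon/(n\eta)$ of exactly one root, and by continuity it is always the same root. At $\eta=1$ we have $|g-\widetilde m|\geq1$, so that root is $m$. For the remaining $\eta$, $|g-m|\leq d+\mu\leq3n^\varepsilon/(n\eta)$. This proves \eqref{local}.

Next take $\eta=n^{-2/3}$ and $2+n^{-2/3+\varepsilon}\leq E\leq L$. Here
\[
\mu\geq n^{-1/3+\varepsilon/2},\qquad\im m=O\big(\eta/\sqrt{E-2}\big)=O(n^{-1/3-\varepsilon/2}).
\]
By \eqref{local}, Lemma \ref{SCE} applies with $a=n^{-1/3}$ and $b=\mu$, and $|g-\widetilde m|\geq\mu/2$ with overwhelming probability. Hence $|g-m|\prec n^{-1/3}\sqrt{a/\mu}$, and so $\im g\prec n^{-1/3-\varepsilon/4}$. A grid again makes this simultaneous in $E$. A singular value equal to $E$ would force $\im g\geq1/(2N\eta)\geq n^{-1/3}/2$, so there is none in this range. There is none above $L$ either, by the choice of $L$.
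\end{proof}

We shall use the Helffer--Sj\"ostrand formula: if $\widetilde f$ is a smooth compactly supported extension of $f$ to $\mathbb C$, then
\begin{equation}\label{HS}
f(\lambda)=\frac1\pi\int_{\mathbb C}\frac{\bar\partial\widetilde f(z)}{\lambda-z}\,dE\,d\eta.
\end{equation}
Our resolvent bounds extend to $\eta<0$ by conjugation. Fix a smooth even function $\vartheta$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$.

\begin{proof}[Proof of Theorem \ref{Rigidity}, for all $H_t$]
The claim about singular vectors follows from \eqref{deloc}. For $0\leq x\leq3$, bound the indicator of $[-x,x]$ above and below by smooth functions $f$ that differ from it only within $O(1/n)$ of $\pm x$, with $\|f'\|_{L^1}=O(1)$ and $\|f''\|_{L^1}=O(n)$. Take $\widetilde f=(f(E)+\ii\eta f'(E))\vartheta(2\eta)$. By \eqref{HS}, to prove \eqref{count} it suffices to show
\[
\int\bar\partial\widetilde f\,(g-m)\,dE\,d\eta\prec\frac1n.
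\]
The terms containing $\vartheta'$ satisfy this bound by \eqref{local}. The remaining term of $\bar\partial\widetilde f$ is $\frac\ii2\eta f''(E)\vartheta(2\eta)$. Its contribution from $|\eta|\leq1/n$ is $O_\prec(n^{-2}\|f''\|_{L^1})$. For $|\eta|>1/n$, integrate by parts in $E$ and use $(g-m)'\prec1/(n\eta^2)$, which follows from \eqref{local} by Cauchy's estimate. This contribution is $O_\prec(n^{-1}\log n)$. As no singular value exceeds $3$ with overwhelming probability, \eqref{count} follows.

In particular $|F(s_k)-F(\gamma_k)|\prec1/n$. On $[0,2]$, the functions $1-F(x)$ and $F'(x)$ are comparable to $(2-x)^{3/2}$ and $(2-x)^{1/2}$. If $n-k\geq n^\varepsilon$, then with overwhelming probability both $2-s_k$ and $2-\gamma_k$ are comparable to $((n-k)/n)^{2/3}$, and the mean value theorem gives \eqref{rigid}. If $n-k<n^\varepsilon$, then $s_k$ and $\gamma_k$ both lie within $n^{-2/3+\varepsilon}$ of $2$, where the upper bound on $s_k$ comes from Proposition \ref{Local}. Since $\varepsilon$ is arbitrary, \eqref{rigid} holds for all $k$.
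\end{proof}

\section{Extreme Singular Values.}
We compare $H_t$ first with $W$ and then with $H$. Call $\Phi:\mathbb R^N\to[0,1]$ \textit{increasing} if it is continuous and non-decreasing in each coordinate. The next lemma is the square case of the monotonicity theorem of \cite{Mono}; see also the comparison principle in \cite{SYY}. We include a proof for completeness.

\begin{Lemma}\label{Monotone}
Let $M,M'\in\mathcal V$ be deterministic with $s_k(M)\leq s_k(M')$ for all $k$. For $t>0$ and increasing $\Phi$,
\[
\E\Phi\big(s(M+\sqrt tW)\big)\leq\E\Phi\big(s(M'+\sqrt tW)\big).
\]
\end{Lemma}
\begin{proof}
By continuity, we may assume that each matrix has distinct positive singular values. The squared singular values of an $N\times N$ matrix Brownian motion started at such a matrix solve
\[
d\lambda_k=2\sqrt{\lambda_k}\,dB_k+D_k(\lambda)\,du,\qquad D_k(\lambda)=N+\sum_{l\neq k}\frac{\lambda_k+\lambda_l}{\lambda_k-\lambda_l},
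\]
where the $B_k$ are independent Brownian motions \cite{Bru}. This system has a unique strong solution, which neither collides nor explodes \cite{GM}. Drive the two solutions $\lambda,\lambda'$ by the same $B_k$. Stop when either has a gap below $1/K$ or a coordinate above $K$.

Let $\delta_k=\lambda_k-\lambda_k'$. Since $d\langle\delta_k\rangle\leq4|\delta_k|\,du$, the local time of $\delta_k$ at zero vanishes \cite[Lemma IX.3.3]{RY}. Before stopping, both solutions lie in a convex set on which $D_k$ has bounded derivatives, and
\[
\frac{\partial D_k}{\partial\lambda_l}=\frac{2\lambda_k}{(\lambda_k-\lambda_l)^2}\geq0\qquad(l\neq k).
\]
So $D_k(\lambda)-D_k(\lambda')\leq K'\sum_l(\delta_l)_+$ whenever $\delta_k>0$, with $K'$ depending on $K$ and $N$. Tanaka's formula and Gronwall's inequality give $\E\sum_k(\delta_k)_+=0$ for the stopped process. Let $K\to\infty$ and take $u=t/n$.
\end{proof}

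Rigidity almost orders the singular values of $H$ below those of a slightly dilated Gaussian matrix. The few violations are small enough to be hidden in the Gaussian noise.

\begin{Prop}\label{Relax}
Fix $\varepsilon>0$. For large $n$, all $t,\theta\in(0,\frac12]$ and all increasing $\Phi$,
\[
\E\Phi\big((1-\theta)s(W)\big)-\frac{n^{2\varepsilon}}{\sqrt{n\theta t}}\leq\E\Phi\big(s(H_t)\big)\leq\E\Phi\big((1+\theta)s(W)\big)+\frac{n^{2\varepsilon}}{\sqrt{n\theta t}}.
\]
\end{Prop}
\begin{proof}
Let $W'$ be a copy of $W$ independent of $(H,W)$. Define $H^+$ and $H^-$ by keeping the singular vectors of $H$ and replacing $s_k(H)$ by
\[
\min\{s_k(H),(1+\theta)s_k(W')\}\quad\text{and}\quad\max\{s_k(H),(1-\theta)s_k(W')\},
\]
respectively. Let $r_k=n^{\varepsilon-2/3}(n-k)^{-1/3}$. By \eqref{rigid} for $H_0$ and $H_1$, with overwhelming probability
\[
\|H^\pm-H\|_{\mathrm{HS}}^2\leq\sum_k(3r_k-\theta\gamma_k)_+^2.
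\]
Note that $\gamma_k\geq k/n$. For $k\leq n/2$ we have $r_k\leq2n^{\varepsilon-1}$, and at most $6n^\varepsilon/\theta$ of these terms are nonzero. A nonzero term with $k>n/2$ has $r_k>\theta/6$, and so is at most $54r_k^3/\theta$. The whole sum is therefore $O(\theta^{-1}n^{3\varepsilon-2}\log n)$.

Given $H$ and $W'$, the matrices $H_t$ and $\sqrt{1-t}H^\pm+\sqrt tW$ are Gaussian vectors in $\mathcal V$ with covariance $t/n$ times the identity. On the above event, their total variation distance is at most
\[
\sqrt{n/t}\,\|H^\pm-H\|_{\mathrm{HS}}=o\big(n^{2\varepsilon}(n\theta t)^{-1/2}\big).
\]
By Lemma \ref{Monotone}, replacing $H^+$ by $(1+\theta)W'$ can only increase the conditional expectation of $\Phi$, and replacing $H^-$ by $(1-\theta)W'$ can only decrease it. Finally, $\sqrt{1-t}(1\pm\theta)W'+\sqrt tW$ has the law of $c_\pm W$, where $1-\theta\leq c_-\leq c_+\leq1+\theta$.
\end{proof}

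Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix $k$. Given a scale $\ell\in[n^{-2},1]$, indices $q_1,\ldots,q_k$ and levels $\mathbf E=(E_1,\ldots,E_k)$ with $E_a>\ell$, define
\[
Z_E(s)=\sum_{q=1}^N\chi\Big(\frac{s_q-E}\ell\Big),\qquad\Phi_{\mathbf E}(s)=\prod_{a=1}^k\chi\big(Z_{E_a}(s)-N+q_a\big).
\]
Then $\Phi_{\mathbf E}$ is increasing, and for $s_1\leq\cdots\leq s_N$,
\begin{equation}\label{indicator}
\mathbf 1\{s_{q_a}\geq E_a+\ell\ \text{for all }a\}\leq\Phi_{\mathbf E}(s)\leq\mathbf 1\{s_{q_a}>E_a\ \text{for all }a\}.
\end{equation}

\begin{Prop}\label{Compare}
Suppose that $F(E_a+2\ell)-F(E_a-\ell)=O(1/n)$ for each $a$. For fixed $\varepsilon>0$, large $n$ and $0\leq t\leq\frac12$,
\[
\big|\E\Phi_{\mathbf E}(s(H_t))-\E\Phi_{\mathbf E}(s(H))\big|\leq t\,n^{1/2+\varepsilon}\Big(\frac1{n\ell}+\frac1{(n\ell)^3}\Big).
\]
\end{Prop}
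\begin{proof}
Regard $Z=Z_{E_a}=\Tr\chi((\mathcal H-E_a)/\ell)$ and $\Phi=\Phi_{\mathbf E}$ as test functions of $M$. Then $\partial_{ij}Z=2f(\mathcal H)_{i\bj}$, where $f(x)=\ell^{-1}\chi'((x-E_a)/\ell)$. The extension
\[
\widetilde f(E+\ii\eta)=\vartheta(\eta/\ell)\sum_{q=0}^3f^{(q)}(E)\frac{(\ii\eta)^q}{q!}
\]
is supported in $[E_a,E_a+\ell]\times[-\ell,\ell]$, and $\bar\partial\widetilde f=O(\ell^{-5}|\eta|^3)$. By \eqref{HS}, a derivative of $Z$ of order $r\in\{1,2,3\}$ is a sum of boundedly many integrals of $\bar\partial\widetilde f$ against products of $r$ entries of $G$.

Let $M\in\mathcal N(H_u)$ with $0\leq u\leq t$. Write $G=G^{\mathrm{near}}+G^{\mathrm{far}}$, where $G^{\mathrm{near}}$ collects the eigenvalues in $[E_a-\ell,E_a+2\ell]$. By \eqref{count} for $H_u$ and interlacing, there are $O_\prec(1)$ of these. So \eqref{deloc} and Proposition \ref{Bounded} give
\[
G^{\mathrm{near}}_{xy}\prec\frac1{n|\eta|},\qquad G^{\mathrm{far}}_{xy}\prec1+\frac1{n|\eta|},
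\]
simultaneously in $z$ and $M$. A product of entries of $G^{\mathrm{far}}$ is holomorphic near the support of $\widetilde f$, so it integrates to zero against $\bar\partial\widetilde f$. Every other product is $O_\prec((n|\eta|)^{-1}+(n|\eta|)^{-r})$. After integration, the derivatives of $Z$ of order $r$ are $O_\prec((n\ell)^{-1}+(n\ell)^{-r})$. The chain rule gives
\[
|\partial_{ij}\Phi|_2(H_u)\prec(n\ell)^{-1}+(n\ell)^{-3}.
\]
By Gaussian integration by parts,
\[
\frac d{du}\E\Phi(H_u)=\frac1{2(1-u)}\sum_{i,j}\E\Big[\frac1n\partial_{ij}^2\Phi(H_u)-(H_u)_{ij}\,\partial_{ij}\Phi(H_u)\Big].
\]
Apply \eqref{ibp1} to each of the $n^2$ terms and integrate over $u$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{Soft} and \ref{Hard}]
We first recall the Gaussian results. For fixed $k$, the vector $\big((2n)^{2/3}(s_{n-a}(W)-2)\big)_{a\leq k}$ converges in law, and its first coordinate converges to $\mathrm{TW}_1$ \cite{Joh,Sos}. The vector $(n\,s_a(W))_{a\leq k}$ also converges in law \cite{RR}, and the limit of its first coordinate has distribution function $1-e^{-x-x^2/2}$ \cite{Ed}. Using $n$ in place of $N$ in the normalizations does not affect these limits.

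For Theorem \ref{Soft}, fix real numbers $x_a$ and choose
\[
q_a=n-a,\qquad E_a=2+(2n)^{-2/3}x_a,\qquad\ell=\theta=n^{-17/24},\qquad t=n^{-1/4}.
\]
For Theorem \ref{Hard}, fix positive numbers $x_a$ and choose
\[
q_a=a,\qquad E_a=x_a/n,\qquad\ell=n^{-25/24},\qquad\theta=n^{-1/24},\qquad t=n^{-3/4}.
\]
In both cases, Proposition \ref{Compare} applies to the levels $E_a$ and to the levels $E_a-\ell$. Its error is $O(n^{-1/24+\varepsilon})$ in the first case and $O(n^{-1/8+\varepsilon})$ in the second. Also $n\theta t\geq n^{1/24}$, so for small $\varepsilon$ the error in Proposition \ref{Relax} tends to zero. Combining the two propositions with \eqref{indicator}, we obtain
\begin{align*}
\PP\Big(s_{q_a}(W)>\frac{E_a+\ell}{1-\theta}\ \ \forall a\Big)-o(1)&\leq\PP\big(s_{q_a}(H)>E_a\ \ \forall a\big)\\
&\leq\PP\Big(s_{q_a}(W)>\frac{E_a-\ell}{1+\theta}\ \ \forall a\Big)+o(1).
\end{align*}
The shifted levels differ from $E_a$ by $o(n^{-2/3})$ in the first case and by $o(n^{-1})$ in the second. Hence the joint survival functions for $H$ converge to the Gaussian limit at each continuity point $(x_a)$ of that limit. Positive $x_a$ suffice in the second case, since the limit law is carried by $(0,\infty)^k$. This proves both theorems.
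\end{proof}

\begin{proof}[Proof of Corollary \ref{Birkhoff}]
Fix $n$ and use the upper left $(n-1)\times(n-1)$ block as coordinates. In these coordinates, $X/(Cn)$ is uniform on the points of the polytope that lie in a lattice of mesh $1/(Cn)$. So $X/(Cn)\Rightarrow B$ as $C\to\infty$. Since $C/\sigma\to1$, it follows that $H\Rightarrow\sqrt n(B-J/n)$. By Skorokhod's representation theorem, we can choose an integer $C(n)\geq1$ and a coupling such that
\[
\PP\big(\|H-\sqrt n(B-J/n)\|>e^{-n}\big)\leq e^{-n}.
\]
Singular values are $1$-Lipschitz in the operator norm, so the corollary follows from Theorems \ref{Rigidity}, \ref{Soft} and \ref{Hard} for this sequence $C(n)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bar} A. Barvinok, \textit{What does a random contingency table look like?}, Combin. Probab. Comput. 19 (2010).
\bibitem{BHKY} R. Bauerschmidt, J. Huang, A. Knowles and H.-T. Yau, \textit{Edge rigidity and universality of random regular graphs of intermediate degree}, Geom. Funct. Anal. 30 (2020).
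\bibitem{BKY} R. Bauerschmidt, A. Knowles and H.-T. Yau, \textit{Local semicircle law for random regular graphs}, Comm. Pure Appl. Math. 70 (2017).
\bibitem{BK} F. Benaych-Georges and A. Knowles, \textit{Lectures on the local semicircle law for Wigner matrices}, arXiv:1601.04055.
\bibitem{Bou} P. Bourgade, \textit{Extreme gaps between eigenvalues of Wigner matrices}, J. Eur. Math. Soc. 24 (2022).
\bibitem{Bru} M.-F. Bru, \textit{Diffusions of perturbed principal component analysis}, J. Multivariate Anal. 29 (1989).
\bibitem{CDS} S. Chatterjee, P. Diaconis and A. Sly, \textit{Properties of uniform doubly stochastic matrices}, arXiv:1010.6136.
\bibitem{CL} Z. Che and P. Lopatto, \textit{Universality of the least singular value for sparse random matrices}, Electron. J. Probab. 24 (2019).
\bibitem{Cook} N. Cook, \textit{On the singularity of adjacency matrices for random regular digraphs}, Probab. Theory Related Fields 167 (2017).
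\bibitem{DLP} D. Duan, H. Lyu and W. Powell, \textit{Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schr\"odinger bridges}, arXiv:2604.23461.
\bibitem{Ed} A. Edelman, \textit{Eigenvalues and condition numbers of random matrices}, SIAM J. Matrix Anal. Appl. 9 (1988).
\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau and J. Yin, \textit{Rigidity of eigenvalues of generalized Wigner matrices}, Adv. Math. 229 (2012).
\bibitem{GM} P. Graczyk and J. Ma{\l}ecki, \textit{Multidimensional Yamada--Watanabe theorem and its applications to particle systems}, J. Math. Phys. 54 (2013).
\bibitem{He} Y. He, \textit{Spectral gap and edge universality of dense random regular graphs}, arXiv:2203.07317.
\bibitem{HKR} Y. He, A. Knowles and R. Rosenthal, \textit{Isotropic self-consistent equations for mean-field random matrices}, Probab. Theory Related Fields 171 (2018).
\bibitem{JSS} V. Jain, A. Sah and M. Sawhney, \textit{The smallest singular value of dense random regular digraphs}, arXiv:2008.04755.
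\bibitem{Joh} I. M. Johnstone, \textit{On the distribution of the largest eigenvalue in principal components analysis}, Ann. Statist. 29 (2001).
\bibitem{LY} B. Landon and H.-T. Yau, \textit{Edge statistics of Dyson Brownian motion}, arXiv:1712.03881.
\bibitem{LS} J. O. Lee and K. Schnelli, \textit{Local law and Tracy--Widom limit for sparse random matrices}, Probab. Theory Related Fields 171 (2018).
\bibitem{LM} H. Lyu and S. Mukherjee, \textit{Large random matrices with given margins}, arXiv:2407.14942.
\bibitem{Ng} H. H. Nguyen, \textit{Random doubly stochastic matrices: the circular law}, Ann. Probab. 42 (2014).
\bibitem{RR} J. Ram\'irez and B. Rider, \textit{Diffusion at the random matrix hard edge}, Comm. Math. Phys. 288 (2009).
\bibitem{RY} D. Revuz and M. Yor, \textit{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{SYY} J. Song, J. Yao and W. Yuan, \textit{High-dimensional central limit theorems for eigenvalue distributions of generalized Wishart processes}, arXiv:1908.03304.
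\bibitem{Sos} A. Soshnikov, \textit{A note on universality of the distribution of the largest eigenvalues in certain sample covariance matrices}, J. Stat. Phys. 108 (2002).
\bibitem{Mono} \textit{Stochastic monotonicity of noncentral Wishart eigenvalues}, preprint, arXiv:2612.44485.
\bibitem{TV} T. Tao and V. Vu, \textit{Random matrices: the distribution of the smallest singular values}, Geom. Funct. Anal. 20 (2010).
\bibitem{Wang} H. Wang, \textit{Optimal smoothed analysis and quantitative universality for the smallest singular value of random matrices}, arXiv:2211.03975.
\bibitem{Wu} D. Wu, \textit{Asymptotic properties of random contingency tables with uniform margin}, arXiv:2010.05331.
\end{thebibliography}

\end{document}
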